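\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\MSE{\mathrm{MSE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hv}{\widehat{v}^\pi}

\title{\textbf{A Short Proof of Efficient Off-Policy Evaluation\\ for Tabular Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation from $n$ logged episodes of a tabular Markov decision process with horizon $H$. \citet{yin2020} bounded the mean square error of the Tabular-MIS (plug-in) estimator by the Cram\'er--Rao bound plus explicit lower-order terms. We give a short, self-contained proof. One variance identity is used twice, first for the true reward and then for the reward that indicates a single state. The second use gives a scalar inequality of the form $K\le c+K/2$, which replaces the covariance-matrix recursion and the error-propagation theorem behind the original proof. The argument also lowers the remainder from order $H^3/n^2$ to $H^2/n^2$ and needs a sample size only logarithmic in $H$. Finally, we show that the constant hidden in the original statement, as printed, must grow linearly with the number of actions, and we prove the statement with such a constant.
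\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Off-policy evaluation} (OPE) asks how much reward a policy would earn when the available data were gathered by another policy. With finitely many states and actions, the natural answer is to estimate the model by empirical averages and evaluate the policy in that model. This estimator is asymptotically efficient, and the main theorem of \citet{yin2020} makes that precise at finite sample sizes. The present paper gives a simpler proof of their theorem.

\noindent\textbf{Problem setup.} Consider a nonstationary Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and initial distribution $d_1$. Under a policy $\pi$, an episode starts from $s_1\sim d_1$. At time $h=1,\dots,H$ the agent draws $a_h\sim\pi_h(\cdot|s_h)$. The reward and next state $(r_h,s_{h+1})$ are then drawn from a law that depends only on $h$ and the pair $x_h=(s_h,a_h)$. We observe $n$ independent episodes of a logging policy $\mu$ and wish to estimate
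\[
v^\pi=\E_\pi\Big[\sum_{h=1}^H r_h\Big].
\]

\noindent\textbf{Existing methods.} Reweighting whole trajectories can give a variance exponential in $H$. Marginalized importance sampling (MIS) avoids this by reweighting state marginals \citep{liu2018,xie2019}. \citet{yin2020} showed that its tabular version attains the Cram\'er--Rao bound of \citet{jiang2016}.

Their analysis follows \citet{xie2019}. It builds a fictitious estimator that consults the true model at rarely visited pairs, shows that it is unbiased, and decomposes its variance backwards in time. That decomposition involves the variances of the estimated state marginals, and bounding these is the hard part. It takes a semidefinite recursion for their covariance matrices, an entrywise consequence of the recursion, and the error-propagation theorem of \citet[Theorem~B.1]{xie2019}. At the end, the threshold for ``rarely visited'' is tuned with $n$. We know of no other proof of this finite-sample bound on the mean square error (MSE).

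\noindent\textbf{Our goal.} We want a proof that obtains the exact leading constant and the explicit remainder from orthogonality and a binomial tail bound, with no separate theory of error propagation.

\subsection{Summary of results.}

Theorem~\ref{thm:main} bounds the MSE of the Tabular-MIS estimator whenever every state-action pair has expected count at least $16$. Corollary~\ref{cor:yw} deduces Theorem~3.1 of \citet{yin2020} under its original hypotheses. The printed statement of that theorem differs slightly from what its proof derives (Remark~\ref{rem:printed}), and we prove both versions. For the derived version we obtain an absolute constant and save a factor of $H$ in the remainder. For the printed version we obtain the constant $4A+7$, and Proposition~\ref{prop:lower} shows that no constant of smaller order is possible.

\noindent\textbf{Key proof ingredients.} The probability of visiting state $s$ at time $h$ is itself a policy value, for the reward $\one(s_h=s)$. So the identity that gives the error of the estimated value also gives the error of the estimated marginals, with the same coefficients. These coefficients therefore bound themselves. A quadratic upper bound for $(1+z)^2/(1+y)$ then yields the exact leading constant without a tuning parameter.

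\subsection{Other related work}

\noindent\textbf{Other analyses of the plug-in estimator.} \citet{li2014} bound its MSE for multi-armed bandits. For MDPs, \citet{duan2020}, \citet{yin2021} and \citet{ren2021} prove high-probability bounds. These carry extra constant or logarithmic factors in the leading term, so they do not give the theorem considered here. Asymptotic normality and efficiency are treated by \citet{hao2021} and \citet{wang2026}, and for doubly robust estimators by \citet{kallus2020}. See \citet{yin2025} for a survey.

\noindent\textbf{Ideas that we reuse.} The telescoping sum in Lemma~\ref{lem:decomp} is the identity underlying the simulation lemma \citep{kearns2002}, and \citet[Lemma~3.1]{yin2021} use it as a martingale decomposition. The resulting variance formula, the filtration and the restriction to well-visited pairs all have counterparts in \citet{xie2019} and \citet{yin2020}. Lemma~\ref{lem:total} is the standard total variance inequality \citep{sobel1982,azar2013}. Expanding the reciprocal of a binomial count around its mean is classical in survey sampling; see \citet{stephan1945} for such moments. \citet{ren2021} also feed an error bound back into itself, through a recursion over powers of the value function. Our contribution is the one-step argument with indicator rewards in Lemma~\ref{lem:weights}.

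\section{Method}

\subsection{Problem description}

Let $d_h^\pi(s)$ and $d_h^\pi(s,a)=d_h^\pi(s)\pi_h(a|s)$ be the laws of $s_h$ and $x_h$ under $\pi$, and define $d_h^\mu$ in the same way. Let $V_h(s)$ and $Q_h(x)$ be the expectations under $\pi$ of $\sum_{t\ge h}r_t$ given $s_h=s$ and given $x_h=x$, with $V_{H+1}=0$.

We treat the initial draw as one more transition. Every episode begins at time $0$ in a fixed dummy pair, receives $r_0=0$, and moves to $s_1\sim d_1$. At time $0$, sums over $x$ have one term, $d_0^\pi=d_0^\mu=\pi_0=\mu_0=1$, and $V_0=Q_0=v^\pi$. For $0\le h\le H$ put
\[
\delta_h=r_h+V_{h+1}(s_{h+1})-Q_h(x_h),\qquad
\sigma_h^2(x)=\Var\big[r_h+V_{h+1}(s_{h+1})\,\big|\,x_h=x\big].
\]
Given the episode up to $x_h$, the Bellman error $\delta_h$ has mean zero and variance $\sigma_h^2(x_h)$, under either policy. The Cram\'er--Rao bound is $\Sigma/n$, where
\[
\Sigma=\sum_{h=0}^H\sum_x\frac{d_h^\pi(x)^2}{d_h^\mu(x)}\,\sigma_h^2(x).
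\]

\begin{assumption}[Bounded rewards]\label{as:reward}
All rewards lie in $[0,R_{\max}]$.
\end{assumption}

\begin{assumption}[Sufficient exploration]\label{as:explore}
$d_{sa}:=\min_{h,s,a}d_h^\mu(s,a)>0$.
\end{assumption}

Assumption~\ref{as:explore} is implicit in \citet{yin2020}, whose sample-size condition \eqref{eq:n} requires it. We keep their notation
\[
d_m=\min_{h,s}d_h^\mu(s),\qquad
\tau_s=\max_{h,s}\frac{d_h^\pi(s)}{d_h^\mu(s)},\qquad
\tau_a=\max_{h,s,a}\frac{\pi_h(a|s)}{\mu_h(a|s)}.
\]
Note that $\tau_s,\tau_a\ge1\ge d_m$ and $SA\le1/d_{sa}$.

\subsection{Tabular-MIS estimator}

A superscript $i$ refers to the $i$th logged episode. Let $N_h(x)$ be the number of episodes with $x_h^i=x$. Let $\widehat r_h(x)$ and $\widehat P_h(s'|x)$ be the averages of $r_h^i$ and $\one(s_{h+1}^i=s')$ over those episodes, or zero if there are none. Starting from $\hd_0=1$, define
\[
\hd_h(s,a)=\hd_h(s)\pi_h(a|s),\qquad
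\hd_{h+1}(s')=\sum_x\hd_h(x)\widehat P_h(s'|x),\qquad
\hv=\sum_{h,x}\hd_h(x)\widehat r_h(x).
\]
This is the Tabular-MIS estimator of \citet{yin2020}. In terms of the weights $w_h^i=\hd_h(x_h^i)/N_h(x_h^i)$, it reads
\begin{equation}\label{eq:weights}
\hd_{h+1}(s')=\sum_{i=1}^n w_h^i\,\one(s_{h+1}^i=s'),\qquad
\hv=\sum_{h=0}^H\sum_{i=1}^n w_h^i\,r_h^i.
\end{equation}
Each $\hd_h$ has total mass at most one, so $0\le\hv\le HR_{\max}$. Almost surely, only transitions of positive probability are observed, so $\hd_h$ vanishes wherever $d_h^\pi$ does. We write $\MSE=\E[(\hv-v^\pi)^2]$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reward} and~\ref{as:explore}, if $nd_{sa}\ge16$, then
\begin{equation}\label{eq:main}
\begin{aligned}
\MSE\le{}&\frac1n\sum_{h=0}^H\sum_x\frac{d_h^\pi(x)^2}{d_h^\mu(x)}\,\sigma_h^2(x)\Big(1+\frac{8}{nd_h^\mu(x)}\Big)\\
&+\frac{6\tau_a^2\tau_sH^2R_{\max}^2}{n^2d_m}+H^3SAR_{\max}^2\,e^{-nd_{sa}/4}.
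\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}[The theorem of Yin and Wang]\label{cor:yw}
Under Assumptions~\ref{as:reward} and~\ref{as:explore}, suppose that
\begin{equation}\label{eq:n}
n>\max\Big[\frac{16\log n}{d_{sa}},\ \frac{4H\tau_a\tau_s}{\min_{h,s}\max\{d_h^\pi(s),d_h^\mu(s)\}}\Big].
\end{equation}
Then both of the following hold:
\begin{align}
\MSE&\le\frac{\Sigma}{n}\Big(1+\sqrt{\frac{16\log n}{nd_{sa}}}\Big)+7\,\frac{\tau_a^2\tau_sH^2R_{\max}^2}{n^2d_m},\label{eq:cor1}\\
\MSE&\le\frac{\Sigma}{n}+(4A+7)\,\frac{\tau_a^2\tau_sH^3R_{\max}^2}{n^2d_m}.\label{eq:cor2}
\end{align}
\end{corollary}

Complete proofs are in Appendices~\ref{app:lemmas} and~\ref{app:main}, and Section~\ref{sec:blocks} outlines them. We first compare these bounds with the original.

\begin{remark}[The printed statement]\label{rem:printed}
Theorem~3.1 in the arXiv version of \citet{yin2020} asserts, under \eqref{eq:n}, that
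\begin{equation}\label{eq:printed}
\MSE\le\frac{\Sigma}{n}\Big(1+\sqrt{\frac{16\log n}{nd_m}}\Big)+C\,\frac{\tau_a^2\tau_sH^3R_{\max}^2}{n^2d_m},
\end{equation}
with $CR_{\max}^2$ hidden in an $O(\cdot)$. Inequality \eqref{eq:cor2} gives this with $C=4A+7$, even without the square-root term. The threshold chosen in their proof actually produces $d_{sa}$ in place of $d_m$ under the square root. Inequality \eqref{eq:cor1} gives that version with $C=7$ and with $H^2$ in place of $H^3$.
\end{remark}

The distinction matters, because \eqref{eq:printed} is false if $C$ is required to be an absolute constant.

\begin{proposition}\label{prop:lower}
There are instances satisfying \eqref{eq:n}, with $H=S=1$ and $A\to\infty$, on which \eqref{eq:printed} forces $C\ge(1/4-o(1))A$.
\end{proposition}

This is proved in Appendix~\ref{app:lower}. It is not used in the upper bounds.

\begin{remark}[Asymptotic efficiency]
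For every fixed instance, \eqref{eq:cor2} gives $\MSE\le\Sigma/n+O(n^{-2})$. Moreover, $\Sigma\le\tau_a\tau_sH^2R_{\max}^2/4$ by Lemma~\ref{lem:total}.
\end{remark}

\begin{remark}[Sample size]
The second requirement in \eqref{eq:n} is at least linear in $H$, and it can be dropped at a logarithmic price. If $n\ge3$ and $nd_{sa}\ge16\log(nH)$, the last term of \eqref{eq:main} is at most $R_{\max}^2/n^3$. Then \eqref{eq:cor1} and \eqref{eq:cor2} follow by the same proof.
\end{remark}

\subsection{Building blocks of the analysis}\label{sec:blocks}

\noindent\textbf{One identity for every reward.} When all pairs are visited, $\hv-v^\pi=\sum_{h,i}w_h^i\delta_h^i$. We stop this sum as soon as some count is below a quarter of its mean. The terms of the stopped sum are orthogonal, so its second moment has the form $\sum_{h,x}W_h(x)\sigma_h^2(x)$. The coefficients $W_h(x)$ do not depend on the rewards.

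\noindent\textbf{The coefficients bound themselves.} Let $K$ be the largest ratio $W_h(x)/d_h^\pi(x)$. For any reward, the second moment above is at most $K$ times the variance of the return under $\pi$. For the reward $\one(s_h=s)$, this bounds the squared error of $\hd_h(s)$ by $Kd_h^\pi(s)$. That error in turn controls $W_h(s,a)$, and we arrive at
\[
K\le\frac{3\tau_a\tau_s}{2n}+\frac K2.
\]

\section{Discussion}

\noindent\textbf{Where a factor of $H$ is saved.} The error-propagation bound used by \citet{yin2020} gives the estimated marginal a variance of order $h\tau_a\tau_sd_h^\pi(s)/n$. Our argument gives $3\tau_a\tau_sd_h^\pi(s)/n$ for the stopped error, with no factor $h$. The reason is that the conditional variances of all earlier steps add up to at most the variance of a single indicator.

\noindent\textbf{Infinite action spaces.} Our proof needs every state-action pair to be visited. For the State-MIS estimator of \citet{xie2019}, the conditional variances contain the importance ratios of the actions, and Lemma~\ref{lem:total} does not bound their sum. The argument therefore does not address their question of whether order $H^3/n$ is necessary with infinitely many actions.

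\section{Conclusion}

The finite-sample efficiency of the Tabular-MIS estimator follows from one orthogonal decomposition, applied to the value and to the state marginals. This removes the fictitious model, the covariance recursion and the tuned threshold from the proof, and it improves the dependence of the lower-order terms on the horizon.

\appendix
\clearpage
\begin{center}{\LARGE Appendix}\end{center}

\section{Two standard technical lemmas}\label{app:lemmas}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $N$ is binomial with $n$ trials and mean $m$, then $\P[N<m/4]\le e^{-m/4}$.
\end{lemma}
\begin{proof}
By Markov's inequality, $\P[N<m/4]\le2^{m/4}\,\E[2^{-N}]=2^{m/4}(1-\frac m{2n})^n\le e^{m/4}e^{-m/2}$.
\end{proof}

\begin{lemma}[Total variance]\label{lem:total}
$\sum_{h=0}^H\sum_xd_h^\pi(x)\sigma_h^2(x)\le\Var_\pi\big[\sum_{h=1}^Hr_h\big]\le H^2R_{\max}^2/4$.
\end{lemma}
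\begin{proof}
Along an episode of $\pi$,
\[
\sum_{h=1}^Hr_h-v^\pi=\sum_{h=0}^H\delta_h+\sum_{h=1}^H\big(Q_h(x_h)-V_h(s_h)\big).
\]
In the order $\delta_0,\,Q_1-V_1,\,\delta_1,\dots$, the terms on the right are martingale differences, so their variances add. Keeping only the $\delta_h$ gives the first inequality. The second holds because the return lies in $[0,HR_{\max}]$.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

Let $m_h(x)=nd_h^\mu(x)\ge16$ be the mean of the binomial count $N_h(x)$. Define
\[
E_h=\big\{N_t(x)\ge m_t(x)/4\text{ for all }t\le h\text{ and all }x\big\},\qquad
W_h(x)=\E\Big[\one(E_h)\frac{\hd_h(x)^2}{N_h(x)}\Big],
\]
where the integrand is zero off $E_h$. Let $K$ be the least number such that
\[
W_h(x)\le K\,d_h^\pi(x)\qquad\text{for all }0\le h\le H\text{ and all }x.
\]
It is finite, because $W_h(x)\le1$ always and $W_h(x)=0$ when $d_h^\pi(x)=0$. None of these objects depends on the rewards.

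\subsection{Variance of the stopped error.}

\begin{lemma}[Variance decomposition]\label{lem:decomp}
There is a random variable $M$, equal to $\hv-v^\pi$ on $E_H$, such that
\[
\E[M]=0,\qquad\E[M^2]=\sum_{h=0}^H\sum_xW_h(x)\sigma_h^2(x).
\]
\end{lemma}
\begin{proof}
Take $M=\sum_{h=0}^H\sum_{i=1}^n\one(E_h)\,w_h^i\delta_h^i$. On $E_H$ every indicator equals one and every pair is visited. Hence, by the definition of $w_h^i$ and by \eqref{eq:weights},
\[
\sum_iw_h^iQ_h(x_h^i)=\sum_s\hd_h(s)V_h(s),\qquad
\sum_iw_h^iV_{h+1}(s_{h+1}^i)=\sum_s\hd_{h+1}(s)V_{h+1}(s).
\]
So on $E_H$ the sum telescopes to $\sum_{h,i}w_h^ir_h^i-V_0=\hv-v^\pi$.

Now condition on all $n$ episodes up to and including the pairs $x_h^i$. This fixes $\one(E_h)$, the weights $w_h^i$ and all terms of $M$ from earlier times. It leaves $\delta_h^1,\dots,\delta_h^n$ independent, with means zero and variances $\sigma_h^2(x_h^i)$. The terms of $M$ are therefore centered and pairwise orthogonal, and
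\[
\E[M^2]=\sum_h\E\Big[\one(E_h)\sum_i(w_h^i)^2\sigma_h^2(x_h^i)\Big]=\sum_{h,x}W_h(x)\sigma_h^2(x).\qedhere
\]
\end{proof}

\subsection{Bounding the coefficients.}

\begin{lemma}[Self-bounding inequality]\label{lem:weights}
For all $0\le h\le H$ and $x=(s,a)$,
\begin{equation}\label{eq:self}
W_h(x)\le\frac{d_h^\pi(x)^2}{m_h(x)}\Big(1+\frac8{m_h(x)}\Big)+\frac{8K\pi_h(a|s)}{m_h(x)}\,d_h^\pi(x).
\end{equation}
\end{lemma}
\begin{proof}
The claim is clear if $d_h^\pi(x)=0$, and also if $h=0$, since $W_0=1/n$. Assume neither.

Cut the MDP and the data at horizon $h$. Pay the reward $\one(s_h=s)$ at time $h$ and nothing earlier. The new policy value is $d_h^\pi(s)$, and on $E_h$ its estimate is $\sum_iw_h^i\one(s_h^i=s)=\hd_h(s)$. The coefficients $W_t$ for $t\le h$ are unchanged. Write $\bar\sigma_t^2$ for the new conditional variances. Lemmas~\ref{lem:decomp} and~\ref{lem:total}, applied to this MDP, give a centered variable $\bar M$ that equals $\hd_h(s)-d_h^\pi(s)$ on $E_h$ and satisfies
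\[
\E[\bar M^2]=\sum_{t\le h}\sum_{x'}W_t(x')\bar\sigma_t^2(x')
\le K\,\Var_\pi[\one(s_h=s)]\le K\,d_h^\pi(s).
\]
Thus the relative errors $z=\bar M/d_h^\pi(s)$ and $y=N_h(x)/m_h(x)-1$ satisfy
\[
\E[z]=\E[y]=0,\qquad\E[z^2]\le\frac K{d_h^\pi(s)},\qquad\E[y^2]\le\frac1{m_h(x)}.
\]
On $E_h$ we have $1+y\ge1/4$, and so
\[
\frac{m_h(x)}{d_h^\pi(x)^2}\cdot\frac{\hd_h(x)^2}{N_h(x)}
=\frac{(1+z)^2}{1+y}
=1+2z-y+\frac{(z-y)^2}{1+y}
\le1+2z-y+8z^2+8y^2.
\]
The last expression is at least $1-\frac18-\frac1{32}>0$ for all real $z$ and $y$. Its integral over $E_h$ is therefore at most its full expectation, which gives
\[
W_h(x)\le\frac{d_h^\pi(x)^2}{m_h(x)}\Big(1+\frac{8K}{d_h^\pi(s)}+\frac8{m_h(x)}\Big).
\]
Since $d_h^\pi(x)/d_h^\pi(s)=\pi_h(a|s)$, this is \eqref{eq:self}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $d_h^\pi(x)/m_h(x)\le\tau_a\tau_s/n$ and $m_h(x)\ge16$. So \eqref{eq:self} and the minimality of $K$ give
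\[
K\le\frac{3\tau_a\tau_s}{2n}+\frac K2,\qquad\text{that is,}\qquad K\le\frac{3\tau_a\tau_s}n.
\]
Also $\pi_h(a|s)/m_h(x)\le\tau_a/(nd_m)$, so the last term of \eqref{eq:self} is at most $24\tau_a^2\tau_s\,d_h^\pi(x)/(n^2d_m)$. Multiply \eqref{eq:self} by $\sigma_h^2(x)$ and sum over $h$ and $x$. By Lemmas~\ref{lem:decomp} and~\ref{lem:total}, $\E[M^2]$ is at most the sum of the first two terms of \eqref{eq:main}.

Finally, $|\hv-v^\pi|\le HR_{\max}$, so $\MSE\le\E[M^2]+H^2R_{\max}^2\,\P[E_H^c]$. The count at time $0$ is always $n$. Lemma~\ref{lem:chernoff} and a union bound over the other $HSA$ counts give $\P[E_H^c]\le HSA\,e^{-nd_{sa}/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yw}]
Condition \eqref{eq:n} gives $n>4H\ge4$ and $nd_{sa}>16\log n>16$, so Theorem~\ref{thm:main} applies. Since $H<n$, $SA\le1/d_{sa}<n$ and $e^{-nd_{sa}/4}\le n^{-4}$, the last term of \eqref{eq:main} is at most $H^2R_{\max}^2/n^2$. The last two terms together are then at most $7\tau_a^2\tau_sH^2R_{\max}^2/(n^2d_m)$.

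For \eqref{eq:cor1}, use $8/(nd_h^\mu(x))\le2/\sqrt{nd_{sa}}\le\sqrt{16\log n/(nd_{sa})}$.

For \eqref{eq:cor2}, use $\sigma_h^2(x)\le H^2R_{\max}^2/4$ and $d_h^\pi(s,a)^2/d_h^\mu(s,a)^2\le\tau_a^2\tau_s\,d_h^\pi(s)/d_m$. The first term of \eqref{eq:main} then exceeds $\Sigma/n$ by
\[
\frac8{n^2}\sum_{h=0}^H\sum_x\frac{d_h^\pi(x)^2}{d_h^\mu(x)^2}\,\sigma_h^2(x)
\le\frac{2(H+1)A\tau_a^2\tau_sH^2R_{\max}^2}{n^2d_m}
\le\frac{4A\tau_a^2\tau_sH^3R_{\max}^2}{n^2d_m}.\qedhere
\]
\end{proof}

\section{Proof of the lower bound on the constant.}\label{app:lower}

\citet{li2014} use a uniform bandit to show that unvisited actions bias the plug-in estimator. We use the same policies with noisy rewards, at a sample size where the excess error comes from fluctuations of the counts.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $H=S=1$, $A=k^2$ and $n=k^3$. Let $\pi=\mu$ be uniform, and let each reward be $0$ or $1$ with equal probability, independently of the action. Then $\tau_a=\tau_s=d_m=R_{\max}=1$ and $\Sigma=1/4$. Condition \eqref{eq:n} holds for all large $k$, because then $k>48\log k$.

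Let $N$ be the count of one action, which is binomial with mean $k$, and put $y=N/k-1$. The MSE is at least the expected conditional variance of $\hv$ given the actions, so
\[
\MSE\ge\frac1{4A}\,\E\Big[\frac{\one(N>0)}N\Big]=\frac1{4n}\,\E\Big[\frac{\one(N>0)}{1+y}\Big].
\]
For $y>-1$ we have $1/(1+y)\ge1-y+y^2-y^3$, and at $y=-1$ this cubic equals $4$. The binomial moments satisfy $\E[y]=0$, $\E[y^2]=k^{-1}-k^{-3}$ and $\E[y^3]\le k^{-2}$, and $\P[N=0]\le e^{-k}$. Hence
\[
4n\cdot\MSE\ge1+k^{-1}-k^{-2}-k^{-3}-4e^{-k}.
\]
On the other hand, \eqref{eq:printed} says that $4n\cdot\MSE\le1+\sqrt{48k^{-3}\log k}+4Ck^{-3}$. Comparing the two gives $C\ge(1/4-o(1))k^2=(1/4-o(1))A$.
\end{proof}

\end{document}
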